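\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\resultlead}[1]{\par\smallskip\noindent\emph{#1.}\enspace}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ii}{\mathrm i}
\newcommand{\xt}{\widetilde x}

\title{\bfseries Resolution-free certification under coupled image transformations:\\
ridge absorption, a square-root law, and a dimension threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

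\begin{document}
\maketitle

\begin{abstract}
Can a classifier be certified against geometric transformations as they are
implemented, interpolation included, with a guarantee that survives as the image
grows? Bilinear resampling does not compose, and its absolute-value ridges make
it nondifferentiable at the identity. We prove that such certification is
nevertheless possible. An explicit random filter changes no pixel by more than
$\eta$, and the law of its output moves by at most $C\|v\|/\eta$ in total
variation when the input is resampled along any $C^2$ displacement field $v$.
The constant is absolute: it does not depend on the image, the resolution, or the
number of coupled parameters. Every classifier thereby acquires a finite-scale
multiclass certificate, valid for repeated transformations, whose radius has the
optimal order of $\eta$ pixels. Additive smoothing guarantees only $O(\eta/n)$
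pixels on $n\times n$ images. For displacements of $\rho$ pixels we prove a
square-root law. At high resolution, parameter-space certificates that ignore
interpolation can be made sound by discarding only the detail finer than
$O(\sqrt{\rho\log\rho})$ pixels, and a loss of order $\sqrt\rho$ is necessary.
Finally, dimension two is the last in which the first result holds. For
trilinear resampling of volumes, the ridges force every smoothing mechanism,
even a nonlinear and image-dependent one, to lose a factor of at least
$c\log n$.
\end{abstract}

\section{Introduction}

A digital rotation or warp moves the sampling positions and then interpolates.
Bounja and Sakat \cite{bounja2026} showed that for bilinear interpolation the
second step matters already at first order. A horizontal displacement $v$
produces the even term $\frac12|v|\Delta_{11}x$, where $\Delta_{11}$ is a second
difference. When transformations are coupled, these ridges vary over the image
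and cannot be assembled from individual responses. That analysis is local, and
it leaves finite-scale certification of the network open.

Randomized smoothing is the standard way to certify a network without assumptions
on it \cite{lecuyer2019,cohen2019}. Interpolation is its main difficulty in the
geometric setting \cite{fischer2020,li2021}. Write $T_v$ for resampling along a
displacement field $v$. Since $T_uT_v\ne T_{u+v}$, a random transformation $T_u$
does not conceal $T_v$. The difference has been covered by pixel noise. On a
textured $n\times n$ image, however, its Euclidean norm is proportional to $n$.

We remove this dependence on resolution. Theorem~\ref{thm:main} constructs a
randomized preprocessing $Y$ such that
\begin{equation}
\|Y(x)-x\|_\infty\le\eta,\qquad
\TV\bigl(Y(T_vx),Y(x)\bigr)\le\frac C\eta\,\|v\|
\label{eq:intro}
\end{equation}
for every image $x$ and every $C^2$ field $v$. Here $v$ is measured in pixels,
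and a border of logarithmic width is discarded. The construction rests on three
facts. At a single pixel, filters commute, so a transformation acts additively on
the \emph{logarithm} of a random filter. The function that is added has ridges,
but it retains almost $3/2$ derivatives in $L^2$, and a bounded random field on
the square can absorb any function with more than one. Lastly, the error due to
noncommutativity is $O(1/n)$ at each of about $n^2$ pixels, so its Euclidean norm
is bounded.

We then determine how far this extends. For a radius of $\rho\gg1$ pixels, the
preprocessing must move the image and must also blur it. Theorem~\ref{thm:sqrt}
shows that at high resolution the required blur width is $\sqrt\rho$, up to a
factor $\sqrt{\log\rho}$. In dimension three the count of derivatives above
becomes critical, and Theorem~\ref{thm:volume} shows that no mechanism satisfies
\eqref{eq:intro}, even for affine fields.

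\section{Relation to prior work}

\emph{Geometric certification.}
Convex relaxations treat interpolation soundly, for parametric transformations
\cite{balunovic2019,cohen2026} and for vector fields \cite{ruoss2021}, but
require propagation through the particular network. Among smoothing methods, TSS
covers a sampled orbit by Euclidean balls \cite{li2021}. DeformRS handles
high-dimensional fields, but compares $T_{u+v}x$ with $T_ux$ for a fixed
reference image \cite{alfarra2022}. GSmooth uses a learned surrogate
\cite{hao2022}, and manifold smoothing freezes its covariance at the reference
image \cite{niazi2026}. The closest work is that of Fischer, Baader and Vechev
\cite{fischer2020}. They bound $\|T_uT_vx-T_{u+v}x\|_2$ for an image or a
dataset and absorb it in Gaussian noise. We borrow this last step. Our
contribution is to absorb all but an $O(1/n)$ fraction of the error beforehand,
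uniformly over images and over an infinite-dimensional class of fields.

\emph{Random fields and nonsmooth structure.}
Noise on the logarithm of a scalar parameter appears in \cite{muravev2022}.
Concealing a function by a random field is the Cameron--Martin principle, used
for privacy in \cite{hall2013}; our bounded version rests on Shepp's treatment of
translated product measures \cite{shepp1965}. The exponent $3/2$ for the absolute
value is classical \cite{bourdaud1991}, as is the symbolic calculus of difference
operators \cite{lax1966}. We prove the forms that we need.

\emph{Limits of smoothing.}
Dimension dependence is known for additive noise against $\ell_\infty$
perturbations \cite{blum2020,kumar2020}, and
Proposition~\ref{prop:standard}(i) adapts that argument. Our bound for volumes
applies to all mechanisms. It borrows the reduction to input-independent noise
and the covariance method from differential privacy
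\cite{bhaskara2012,edmonds2020}, together with the Fourier and Radon descriptions
of ridge sums \cite{barron1993,ongie2020}.

\section{Smoothing of implemented transformations}
\label{sec:setup}

Let $n\ge16$ and $\Omega=\{0,\dots,n\}^d$, with $d=2$ except in
Section~\ref{sec:volume}. An image is an array $x\in[0,1]^\Omega$. An
\emph{extension} is any $\xt\in[0,1]^{\Z^d}$ that agrees with $x$ on $\Omega$. It
may come from a padding rule or from a larger picture. For a $C^2$ field
$v:[0,1]^d\to\R^d$, let $\|v\|$ be the largest supremum norm of a partial
derivative of order $0$, $1$ or $2$ of a component. With $\Lambda(t)=(1-|t|)_+$,
multilinear resampling is
\begin{equation}
(T_vx)_p=\sum_{k\in\Z^d}B_{v(p/n)}(k)\,\xt_{p+k},\qquad
B_t(k)=\prod_{i=1}^d\Lambda(t_i-k_i),\qquad p\in\Omega.
\label{eq:sampler}
\end{equation}
For example, a planar rotation by $\theta$ about the center, coupled with a
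translation by $t$ pixels, has $\|v\|\le n|\theta|+|t|$. For $k\in\Z^d$, $|k|$
denotes the maximum norm. The letters $c,C$ denote positive absolute constants,
and $\TV$ is the total variation distance between laws, with values in $[0,1]$.

A \emph{smoother} assigns to each image a random array $Y(x)\in\R^W$, measurably
in $x$. The window is $W=\{r,\dots,n-r\}^d$ with $0\le r\le\sqrt n$. The smoother
has \emph{distortion} $\eta$ if $|Y(x)_p-x_p|\le\eta$ on $W$ almost surely, for
every $x$. We always take $0<\eta<1/2$. It has \emph{modulus} $L$ if
\begin{equation}
\TV\bigl(Y(T_vx),Y(x)\bigr)\le L\|v\|
\qquad\text{for all $x$, all extensions $\xt$, and all $v$.}
\label{eq:modulus}
\end{equation}
The certified radius is proportional to $1/L$; see
Corollary~\ref{cor:decision}. Every smoother of distortion $\eta$ satisfies
\begin{equation}
L\ge1/(2\eta).
\label{eq:trivial}
\end{equation}
Indeed, translating alternating black and white columns by $t\in(2\eta,1]$
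changes a pixel by $t$, so the two output laws are mutually singular.

The two usual constructions stay far from \eqref{eq:trivial}. We use the
following consequence of Chebyshev's inequality for a real random variable $Z$:
\begin{equation}
|t|>4(\E Z^2)^{1/2}\quad\Longrightarrow\quad\TV(Z+t,Z)\ge\tfrac12.
\label{eq:cheb}
\end{equation}

\begin{proposition}[Resolution dependence of the standard smoothers]
\label{prop:standard}
\leavevmode
\begin{itemize}
\item[(i)] If $Y(x)=x|_W+\xi$ has distortion $\eta$ and the law of $\xi$ does not
depend on $x$, then $L\ge cn/\eta$.
\item[(ii)] Let $Y(x)=PT_ux+\xi$ on $W$. Here $P$ is a fixed finitely supported
convolution with weights summing to one, and the $\xi_p$ are independent and
centered, with a fixed finite variance. The random field $u=u_n$ satisfies
$|u|\le n/4$ and has Lipschitz constant uniformly $o(n)$ on $[0,1]^2$. Then the
smallest modulus tends to infinity with $n$.
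\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $W'$ consist of the $N\ge\max(36,cn^2)$ pixels of $W$ with $p_1$ even.
Averaging over random signs shows that some $s\in\{\pm1\}^{W'}$ has
$\E(\sum s_p\xi_p)^2\le N\eta^2$. Set $\xt_p=1/2$ and $\xt_{p+e_1}=(1+s_p)/2$ for
$p\in W'$. Translation by $t=9\eta/\sqrt N\le1$ adds $tN/2$ to
$\sum s_p(Y_p-1/2)$. By \eqref{eq:cheb}, $Lt\ge1/2$.

(ii) Fix a small $\theta$, with $2\pi/\theta$ an integer, such that $P$
annihilates neither of the horizontal frequencies $\theta,2\theta$. Put
$\lambda_j=1-\cos j\theta\le1$ and
$\xt_p=\frac12+\frac14(\cos\theta p_1+\cos2\theta p_1)$. A constant field whose
first component has fractional part $\tau$ multiplies the squared amplitude at
frequency $j\theta$ by $\alpha(\lambda_j)$, where
$\alpha(\lambda)=1-2\tau(1-\tau)\lambda$. Fix $t\in(0,\frac12]$ and replace $x$
by $x'=T_{-te_1}T_{te_1}x$. The function $\alpha$ is then multiplied by
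$(1-2t(1-t)\lambda)^2$ and becomes strictly convex on $[0,1]$, uniformly in
$\tau$. Thus the three points $(0,1)$, $(\lambda_j,\alpha(\lambda_j))$, $j=1,2$,
are collinear for $x$ and uniformly noncollinear for $x'$.

On a central block whose side $\ell$ is a multiple of the period, $u$ is constant
up to $o(1)$. The two amplitudes are estimated on this block with noise variance
$O(\ell^{-2})$. Letting $n\to\infty$ and then $\ell\to\infty$ gives
$\TV(Y(x'),Y(x))\to1$. Hence $\liminf L\ge1/(2t)$, and $t$ is arbitrary.
\end{proof}

\section{Resolution-free certification}

\subsection{A bounded random field that absorbs ridges}

Throughout, the letter $\zeta$, with any indices, denotes independent random
variables of density $\cos^2(\pi t/2)$ on $[-1,1]$.

\begin{lemma}[Bounded noise]
\label{lem:noise}
For a finite or countable family $\zeta=(\zeta_i)$ and a deterministic $h=(h_i)$,
we have $\TV(\zeta+h,\zeta)\le2\|h\|_2$.
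\end{lemma}

\begin{proof}
The square root $\phi$ of the density has $\|\phi'\|_2=\pi/2$. So the Hellinger
affinity satisfies $\int\phi(t)\phi(t-h_i)\,dt\ge1-\pi^2h_i^2/8$. Affinities
multiply over independent coordinates, and $\TV^2\le2(1-\text{affinity})$. This
proves the finite case. The countable case follows because cylinder sets
approximate all events.
\end{proof}

For $f:[0,1]^2\to\R$, consider its restrictions to the horizontal and vertical
unit segments. Let $\Lip(f)$ be the supremum of their Lipschitz constants, and
$V(f)$ the supremum of the total variations of their derivatives. Put
\[
\|f\|_{\mathcal B}=\|f\|_\infty+\Lip(f)+\tfrac12V(f).
\]
The product rule gives
$V(fg)\le\|f\|_\infty V(g)+\|g\|_\infty V(f)+2\Lip(f)\Lip(g)$, so this norm is
submultiplicative. It is lower semicontinuous under uniform convergence. The
functions of finite norm therefore form a Banach algebra $\mathcal B$. It
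contains the ridges $|v|$, whatever the zero set of $v$.

\begin{lemma}[Ridges]
\label{lem:ridge}
Let $g$ be $\kappa$-Lipschitz on an interval, and suppose that one of the two
functions $\kappa t^2/2\pm g(t)$ is convex. If a scalar $C^2$ function $v$ takes
values in this interval and $\|v\|\le b$, then
\[
\Lip(g\circ v)\le\kappa b,\qquad V(g\circ v)\le4\kappa b(1+b).
\]
\end{lemma}

\begin{proof}
The first bound is clear. For the second, assume that the sign is $+$ and
restrict $v$ to a segment. For each $t_0$ there is a slope $|s|\le\kappa$ with
\begin{align*}
g(v(t))-g(v(t_0))&\ge s\,(v(t)-v(t_0))-\tfrac\kappa2(v(t)-v(t_0))^2\\
&\ge s\,v'(t_0)(t-t_0)-\tfrac\mu2(t-t_0)^2,\qquad\mu=\kappa(b+b^2).
\end{align*}
Hence $g\circ v+\mu t^2/2$ is convex, and its derivative increases by at most
$2\kappa b+\mu$. Thus $V(g\circ v)\le2\kappa b+2\mu$.
\end{proof}

\begin{lemma}[Absorbing field]
\label{lem:field}
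For each integer $J\ge0$ there is a random function $\xi^J$ on $[0,1]^2$ with
$|\xi^J|\le J+7$ and $|\xi^J(y)-\xi^J(y')|\le C2^{J/4}|y-y'|^{1/4}$ that has the
following property. If $0<b\le2^J$ and
\[
\|f\|_\infty\le\kappa\min(1,b),\qquad\Lip(f)\le\kappa b,\qquad
V(f)\le\kappa b(1+b),
\]
then $\TV(\xi^J+f,\xi^J)\le C\kappa b$. In particular,
$\TV(\xi^0+f,\xi^0)\le C\|f\|_{\mathcal B}$.
\end{lemma}

\begin{proof}
For $z\in2^{-j}\Z^2\cap[0,1]^2$, let
$\phi_{j,z}(y)=\prod_i\Lambda(2^j(y_i-z_i))$. Define
\[
\xi^J=\sum_{j\ge0}a_j\sum_z\zeta_{j,z}\phi_{j,z},\qquad a_j=2^{-(j-J)_+/4}.
\]
The inner sum is bounded by $1$ and is $C2^j$-Lipschitz. This gives the two
pointwise bounds.

Let $I_jf=\sum_zf(z)\phi_{j,z}$, $I_{-1}f=0$ and $c_{j,z}=(f-I_{j-1}f)(z)$. The
spaces spanned by the $\phi_{j,z}$ increase with $j$. Therefore
$I_jf-I_{j-1}f=\sum_zc_{j,z}\phi_{j,z}$, and $f$ is the uniform sum of these
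differences. By Lemma~\ref{lem:noise},
\[
\TV(\xi^J+f,\xi^J)^2\le4\sum_ja_j^{-2}s_j,\qquad s_j=\sum_zc_{j,z}^2.
\]
Clearly $s_j\le C4^j\|f\|_\infty^2$. Now let $j\ge1$ and $h=2^{-j}$, and let
$D_i$ be the centered second difference of step $h$ in direction $i$. According
to the parities of $z/h$, the coefficient $c_{j,z}$ equals $0$, or
$-\frac12D_if(z)$, or
\[
-\tfrac12D_1f(z)-\tfrac14D_2f(z+he_1)-\tfrac14D_2f(z-he_1).
\]
Thus $|c_{j,z}|\le2h\Lip(f)$. Along each of the $2(2^j+1)$ grid lines, the
absolute second differences sum to at most $hV(f)$. Hence
$\sum_z|c_{j,z}|\le CV(f)$, and
\begin{equation}
s_j\le C\,2^{-j}\Lip(f)\,V(f).
\label{eq:decay}
\end{equation}
If $b<1$, replace $(\kappa,b)$ by $(\kappa b,1)$. For $1\le b\le2^J$,
\[
\sum_ja_j^{-2}s_j\le C\kappa^2\sum_{2^j\le b}4^j
+C\kappa^2\sum_{2^j>b}(2^j/b)^{1/2}\,2^{-j}b^3\le C\kappa^2b^2.\qedhere
\]
\end{proof}

The decay in \eqref{eq:decay} is what allows summable amplitudes $a_j$. In
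dimension $d$, a ridge has about $2^{j(d-1)}$ coefficients of size $2^{-j}$ at
level $j$. The decay therefore disappears at $d=3$.

\subsection{Random filters}

A \emph{filter} is an element of the convolution algebra $\ell^1(\Z^2)$. We write
$\delta_k$ for the unit mass at $k$, and $\delta=\delta_0$. A \emph{filter field}
$A=(A_y)_{y\in[0,1]^2}$ acts by $(Ax)_p=\sum_kA_{p/n}(k)\xt_{p+k}$. Thus $T_v$ is
the field $A_y=B_{v(y)}$. Let $(F*A)_y=F_y*A_y$, and let $F^r$ be the truncation
of $F$ to $|k|\le r$. Our smoothers have the form
\begin{equation}
Y(x)_p=(F^rx)_p+\sigma\zeta_p,\qquad p\in W,
\label{eq:form}
\end{equation}
where the random field $F$ is independent of $x$ and of $(\zeta_p)$. They read
only pixels of $\Omega$ and are defined for all real arrays.

Composition of operators differs from the pointwise product $F*A$ by a commutator
term and a truncation term:
\begin{equation}
\begin{aligned}
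E_y&=\sum_{|k|\le r}F_y(k)\,\delta_k*(A_{y+k/n}-A_y),\\
R_y&=F_y^r*(A_y-\delta)-\bigl(F_y*(A_y-\delta)\bigr)^r.
\end{aligned}
\label{eq:ER}
\end{equation}
Let $\varpi(t)$ be $2^t$ or $(1+t)^4$. The norm
$\|F_y\|_\varpi=\sum_k\varpi(|k|)|F_y(k)|$ is submultiplicative. Comparing both
terms of $R_y$ with $F_y*(A_y-\delta)$ gives
\begin{equation}
\|R_y\|_1\le2\|F_y\|_\varpi\|A_y-\delta\|_\varpi/\varpi(r+1).
\label{eq:trunc}
\end{equation}

\begin{lemma}[Transfer from filters to images]
\label{lem:transfer}
Let $A$ be deterministic, and let $F'$ be a filter field determined by the random
variables that define $F$. Suppose that almost surely
\[
\sum_{y\in W/n}\bigl\|E_y+R_y-(F'_y-F_y*A_y)^r\bigr\|_1^2\le\beta^2.
\]
Then $\TV(Y(Ax),Y(x))\le\TV(F',F)+2\beta/\sigma$ for every image and extension.
\end{lemma}

\begin{proof}
At $p\in W$, with $y=p/n$, the value $(F^r(Ax))_p$ is obtained by applying to
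$\xt$ the filter
\[
\sum_{|k|\le r}F_y(k)\,\delta_k*A_{y+k/n}=(F_y*A_y)^r+R_y+E_y.
\]
Since $|\xt|\le1$, we get $\|F^r(Ax)-F'^rx\|_{\ell^2(W)}\le\beta$. Condition on
the filter variables. By Lemma~\ref{lem:noise}, $Y(Ax)$ is within
$2\beta/\sigma$ of $F'^rx+\sigma\zeta$ in total variation. The latter is within
$\TV(F',F)$ of $Y(x)$.
\end{proof}

Let $\mathcal A$ be the commutative Banach algebra of filter fields with product
$*$ and norm
\[
\|A\|_{\mathcal A}=\sum_k4^{|k|}\,\|y\mapsto A_y(k)\|_{\mathcal B}.
\]

\begin{theorem}[Resolution-free smoothing]
\label{thm:main}
For every $n\ge16$ and $0<\eta<1/2$ there is a smoother with
$r=\lfloor\log_2n\rfloor$ and distortion $\eta$ such that
\begin{equation}
\TV\bigl(Y(Ax),Y(x)\bigr)\le\frac C\eta\,\|A-\delta\|_{\mathcal A}
\label{eq:general}
\end{equation}
for every image, every extension, and every $A\in\mathcal A$. In particular, for
every $C^2$ displacement field,
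\begin{equation}
\boxed{\ \TV\bigl(Y(T_vx),Y(x)\bigr)\le\frac C\eta\,\|v\|.\ }
\label{eq:main}
\end{equation}
By \eqref{eq:trivial}, this modulus is optimal up to the absolute constant.
\end{theorem}

\begin{proof}
Let $\xi_k$, $k\in\Z^2$, be independent copies of $\xi^0$. Use \eqref{eq:form}
with
\begin{equation}
\Xi_y(k)=\frac\eta{400}\,4^{-|k|}\xi_k(y),\qquad F_y=\exp(\Xi_y),\qquad
\sigma=\frac\eta2,
\label{eq:construction}
\end{equation}
where the exponential is taken in the convolution algebra. Take $\varpi(t)=2^t$.
Since $|\xi_k|\le7$ and $\sum_k2^{-|k|}=17$, we have
$\|\Xi_y\|_\varpi\le0.3\eta$. Hence
$\|F_y-\delta\|_\varpi\le e^{0.3\eta}-1\le\eta/2$, and the distortion is at most
$\eta$.

Put $\varepsilon=\|A-\delta\|_{\mathcal A}$. We may assume $\varepsilon\le1/2$,
since $\TV\le1$. The logarithmic series then gives $H\in\mathcal A$ with
$A=\exp H$ and $\|H\|_{\mathcal A}\le2\varepsilon$. Set $F'=F*A=\exp(\Xi+H)$. By
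independence and Lemma~\ref{lem:field},
\[
\TV(F',F)\le\sum_k\frac{C\,4^{|k|}}\eta\,\|y\mapsto H_y(k)\|_{\mathcal B}
\le\frac{C\varepsilon}\eta.
\]
Next, $\|A_{y+k/n}-A_y\|_1\le2|k|\varepsilon/n$, so $\|E_y\|_1\le C\varepsilon/n$.
Since $2^{r+1}\ge n$, \eqref{eq:trunc} gives $\|R_y\|_1\le C\varepsilon/n$. The
window has at most $(n+1)^2$ pixels. Thus Lemma~\ref{lem:transfer} applies with
$\beta=C\varepsilon$ and proves \eqref{eq:general}.

For \eqref{eq:main} we may assume $\|v\|\le1$. The nonzero weights in direction
$i$ are then $(-v_i)_+$, $1-|v_i|$ and $(v_i)_+$. Lemma~\ref{lem:ridge} gives
$\|(\pm v_i)_+\|_{\mathcal B}\le C\|v\|$. So each of the two one-dimensional
factors of $B_{v(\cdot)}$ lies within $C\|v\|$ of $\delta$ in $\mathcal A$, and
so does their product.
\end{proof}

\begin{remark}[Other samplers and perturbations]
The smoother need not know which sampler was used. Replace $\Lambda$ by any
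continuous, compactly supported interpolating kernel that is $C^2$ on each closed
interval between consecutive integers, such as the bicubic or Lanczos kernel. For
displacements in $[-1,1]$, each weight has at most one kink. So
Lemma~\ref{lem:ridge} applies, and \eqref{eq:main} holds with a constant
depending on the kernel. Inequality \eqref{eq:general} also covers spatially
varying blur, sharpening and gain. Using the same $F$ on three color channels
multiplies $\beta$ by $\sqrt3$. Finally, $\sum_k\sup_y|F_y(k)|\le2$, so a further
additive perturbation $e$ costs at most $8\|e\|_2/\eta$.
\end{remark}

\subsection{Decision consequences}

Let $f$ be any measurable map from $\R^W$ to probability vectors, for example the
one-hot prediction of a network. For a class $k$, define the smoothed scores and
the multiclass margin
\[
g_j(x)=\E f_j(Y(x)),\qquad m(x)=g_k(x)-\max_{j\ne k}g_j(x).
\]

\begin{corollary}[Finite-scale multiclass certificate]
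\label{cor:decision}
Let $Y$ have modulus $L$, and let $x'=T_{v_s}\cdots T_{v_1}x$, with any extension
at each step. Then $|m(x')-m(x)|\le2L\sum_i\|v_i\|$. For the smoother of
Theorem~\ref{thm:main}, both $x$ and $x'$ therefore receive the class $k$
whenever
\[
\sum_i\|v_i\|<c\,\eta\,\max\{m(x),m(x')\}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:modulus} and the triangle inequality, each $g_j$ changes by at most
$L\sum_i\|v_i\|$.
\end{proof}

The certificate can be computed from the observed image $x'$ alone, without
inverting the transformation or subdividing a parameter space. By Hoeffding's
inequality, $O(\varepsilon^{-2}\log(1/\alpha))$ network evaluations determine the
lower bound $2g_k-1\le m$ to accuracy $\varepsilon$ with confidence $1-\alpha$.

\section{Large displacements: a square-root law}
\label{sec:large}

By \eqref{eq:trivial}, a radius of many pixels is incompatible with small
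pixelwise distortion. The smoother must be allowed to move the image. We now ask
how much detail it must destroy in addition.

The \emph{symbol} of a filter is
$\widehat F(\omega)=\sum_kF(k)e^{\ii k\cdot\omega}$, for
$\omega\in[-\pi,\pi]^2$. Fix a smooth, even, real function $\chi$ that equals $1$
on $[-\frac12,\frac12]^2$ and vanishes outside $[-1,1]^2$. For $w\ge12$ and
$u\in\R^2$, let $(P_w\xt)(p+u)$ be the result of applying at $p$ the filter with
symbol $\chi(w\omega)e^{\ii u\cdot\omega}$. This is the image blurred at width
$w$ and evaluated exactly at the point $p+u$. We replace the distortion
requirement by
\begin{equation}
\bigl|Y(x)_p-(P_w\xt)(p+u(p/n))\bigr|\le\eta,\qquad p\in W,
\label{eq:fidelity}
\end{equation}
where $u$ is a slowly varying displacement field.

\begin{theorem}[Square-root law]
\label{thm:sqrt}
There is an absolute constant $C_0$ such that the following holds for all
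$\rho\ge6$, $w\ge12$ and $0<\eta<1/2$.
\begin{itemize}
\item[(a)] Let $u$ be any random field whose supremum norm and
$\frac14$-H\"older constant are at most $U$, where $U\ge1$. Suppose that
\[
w^2\ge C_0\,\frac{\rho\log\rho}\eta,\qquad n\ge(wU)^{C_0}.
\]
Then some smoother satisfies \eqref{eq:fidelity} almost surely and
\begin{equation}
\TV\bigl(Y(T_vx),Y(x)\bigr)\le\TV(u+v,u)+\frac{\|v\|}\rho
\label{eq:sound}
\end{equation}
for every image, extension and $C^2$ field $v$. A suitable $u$ with $U=C\rho$
gives modulus $2/\rho$.
\item[(b)] Conversely, let $n\ge60w$, and let any smoother have modulus $1/\rho$.
Suppose that for every image and extension, almost surely, \eqref{eq:fidelity}
holds for some $u$ that changes by at most $1/2$ between adjacent pixels. Then
$\eta\ge c\min(1,\rho/w^2)$.
\end{itemize}
\end{theorem}

The first term in \eqref{eq:sound} is the bound that parameter-space smoothing
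would give if $T_uT_v$ were equal to $T_{u+v}$. One may take $u$ to be a bounded
random affine field or a bounded random low-frequency field. The second term
accounts for all interpolation effects.

\begin{proof}[Proof of (a)]
We may assume $0<b:=\|v\|\le\rho$. Put $A_y=B_{v(y)}$ and
$K=r=\lfloor\sqrt n\rfloor$. Write $X\lesssim X'$ for $X\le(wU)^CX'$, with $C$
independent of $C_0$. In particular, $\rho\lesssim1$ and $1/\eta\lesssim1$.

\resultlead{Step 1: the logarithm of the sampler}
For $t\in[0,1]$ and complex $|z|\le1/2$ we have $|e^z-1|<2/3$, and we may expand
\[
\log\bigl(1+t(e^z-1)\bigr)-tz=\sum_{\nu\ge2}\gamma_\nu(t)z^\nu.
\]
Cauchy's estimates give $\|\gamma_\nu\|_{C^2[0,1]}\le C2^\nu$. Also
$\gamma_\nu(0)=\gamma_\nu(1)=0$. Extend $\gamma_\nu$ with period $1$. On the
square $S=[-2/w,2/w]^2$,
\begin{equation}
\widehat A_y(\omega)=\exp\Bigl(\ii\,v(y)\cdot\omega
+\sum_{i=1}^2\sum_{\nu\ge2}\gamma_\nu(v_i(y))(\ii\omega_i)^\nu\Bigr).
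\label{eq:logA}
\end{equation}
The first coefficient is the ridge: $\gamma_2(t)=(|t|-t^2)/2$ for $|t|\le1$. The
derivative $\gamma_\nu'$ has the same jump at every integer. Hence
Lemma~\ref{lem:ridge} applies to $\gamma_\nu$ with $\kappa=C2^\nu$. Moreover,
$|\gamma_\nu(t)|\le C2^\nu\min(1,|t|)$.

\resultlead{Step 2: the smoother}
Let $J=\lceil\log_2\rho\rceil$, and let $\xi_{i,\nu}$ be independent copies of
$\xi^J$, independent of $u$. Define
\[
\Theta_y(\omega)=C_1\rho\sum_{i=1}^2\sum_{\nu\ge2}\xi_{i,\nu}(y)(3\ii\omega_i)^\nu,
\qquad\Xi_y(\omega)=\ii\,u(y)\cdot\omega+\Theta_y(\omega).
\]
By \eqref{eq:logA}, multiplying $e^\Xi$ by $\widehat A$ adds $v$ to $u$ and adds
$\gamma_\nu(v_i)/(C_1\rho3^\nu)$ to $\xi_{i,\nu}$. For a large absolute constant
$C_1$, Lemma~\ref{lem:field} gives
\begin{equation}
\TV(e^\Xi\widehat A,e^\Xi)\le\TV(u+v,u)
+\sum_{\nu\ge2}\frac{C\,b}{C_1\rho}\Bigl(\frac23\Bigr)^\nu
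\le\TV(u+v,u)+\frac b{2\rho}.
\label{eq:level1}
\end{equation}

Partition $[0,1]^2$ into $K^2$ equal square cells $Q$, with centers $y_Q$. For
$y\in Q$, define symbols supported in $S$ by
\[
G_Q(\omega)=n^{-1/4}\chi(w\omega/2)\sum_k\frac{\zeta_{Q,k}\,e^{\ii k\cdot\omega}}{(1+|k|)^{10}},
\qquad
\widehat F^0_y=\chi(w\omega)e^{\Xi_y},\qquad
\widehat F_y=\bigl(\chi(w\omega)+G_Q\bigr)e^{\Xi_y}.
\]
Replacing $\omega$ by $-\omega$ conjugates these symbols, so the filters are real.
Let $Y$ be given by \eqref{eq:form} with $\sigma=n^{-1/24}$. The small term $G_Q$
will absorb the leading part of the commutator.

The function $\omega\mapsto\Theta_y(\omega/w)$ has $C^3$ norm at most
$C\rho\log\rho/w^2\le C\eta/C_0\le1$ on $[-2,2]^2$. Consequently $e^{\pm\Xi_y}$
has $C^{11}(S)$ norm $\lesssim1$. In this norm it is $\frac14$-H\"older in $y$,
with constant $\lesssim1$. By \eqref{eq:logA}, the same is true of
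$\widehat A_y^{\pm1}$. Take $\varpi(t)=(1+t)^4$. For periodic symbols,
integration by parts gives $\|F\|_\varpi\le C\|\widehat F\|_{C^7}$. Hence
\begin{equation}
\|F^0_y\|_\varpi\lesssim1,\qquad\|F_y-F_y^0\|_\varpi\lesssim n^{-1/4},\qquad
\varpi(r+1)\ge n^2.
\label{eq:sizes}
\end{equation}

After rescaling and three integrations by parts, the filter with symbol
$\chi(w\omega)(e^{\Theta_y}-1)e^{\ii u(y)\cdot\omega}$ is bounded at $k$ by
$(C\eta/C_0)\,w^{-2}(1+|k-u(y)|/w)^{-3}$. Its $\ell^1$ norm is at most $\eta/2$
for large $C_0$. By \eqref{eq:sizes}, the remaining errors in
\eqref{eq:fidelity} are $\lesssim n^{-1/24}$. This proves \eqref{eq:fidelity}.

\resultlead{Step 3: linearization on cells}
Let $\partial_iB_t$ denote the right derivative of $B_t$ in $t_i$. Define a pair
of filters $\Gamma_Q=\sum_i\partial_iB_{v(y_Q)}\nabla v_i(y_Q)$ and a number
\[
e_Q=\frac bK+\sum_{i=1}^2|\nabla v_i(y_Q)|\;
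\mathbf 1\bigl\{\operatorname{dist}(v_i(y_Q),\Z)\le3b/K\bigr\}.
\]
For $y\in Q\cap(W/n)$ and $|k|\le r$, we claim that
\begin{equation}
\Bigl\|A_{y+k/n}-A_y-\frac{k\cdot\Gamma_Q}n\Bigr\|_1\lesssim\frac{|k|}n\,e_Q,
\qquad
\frac1{K^2}\sum_Qe_Q^2\lesssim b^2K^{-1/3}.
\label{eq:linear}
\end{equation}

The segment from $y$ to $y+k/n$ stays within $3/(2K)$ of $y_Q$ in each
coordinate. On it, $|v_i-v_i(y_Q)|\le3b/K$ and
$|\nabla v_i-\nabla v_i(y_Q)|\le Cb/K$. The chain rule holds almost everywhere on
the segment, because the derivative of $v_i$ vanishes almost everywhere on
$\{v_i\in\Z\}$. The filter $\partial_iB_t$ has norm $2$, is constant in $t_i$
between consecutive integers, and is Lipschitz in the other coordinate.
Integrating along the segment gives the first bound.

For the second, the terms in which both partial derivatives of $v_i$ at $y_Q$ are
at most $bK^{-1/3}$ in absolute value contribute $O(b^2K^{-2/3})$. Consider the
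cells with $|\partial_1v_i(y_Q)|>bK^{-1/3}$; the other direction is symmetric.
Cut each row of cells into $O(K^{1/3})$ runs whose centers span a length of at
most $K^{-1/3}/2$. Along the center line of a run containing such a cell,
$\partial_1v_i$ has constant sign and size at least $bK^{-1/3}/2$. Successive
center values of $v_i$ are thus monotone and at least $bK^{-4/3}/2$ apart. Each
of the $O(\rho)$ relevant integers is within $3b/K$ of $O(K^{1/3})$ of these
values. The indicator is therefore nonzero for $O(\rho K^{2/3})$ such cells in
each row. This proves \eqref{eq:linear}.

\resultlead{Step 4: absorbing the commutator}
For $y\in Q$, let $M_y=\sum_kF^0_y(k)\,\delta_k*(k\cdot\Gamma_Q)$. Its symbol is
$-\ii\nabla_\omega\widehat F^0_y\cdot\widehat\Gamma_Q$. This symbol is supported
in $[-1/w,1/w]^2$, has $C^{10}$ norm $\lesssim b$, and varies by
$\lesssim bK^{-1/4}$ in that norm as $y$ ranges over $Q$. Define
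\[
H_Q=\frac{\widehat M_{y_Q}}{e^{\Xi_{y_Q}}\widehat A_{y_Q}},\qquad
\widehat F'_y=\Bigl(\chi(w\omega)+G_Q+\frac{H_Q}n\Bigr)e^{\Xi_y}\widehat A_y.
\]
Then $\|H_Q\|_{C^{10}}\lesssim b$ and $H_Q=\chi(w\omega/2)H_Q$. Let $h_Q(k)\in\R$
be the Fourier coefficients of $H_Q$. Adding $H_Q/n$ to $G_Q$ amounts to adding
$n^{-3/4}(1+|k|)^{10}h_Q(k)$ to $\zeta_{Q,k}$. By Parseval's identity, these
shifts have total Euclidean norm $\lesssim Kn^{-3/4}b\le n^{-1/4}b$. They depend
only on $u$ and the $\xi_{i,\nu}$. Conditionally on those variables,
Lemma~\ref{lem:noise} gives
\begin{equation}
\TV(F',F*A)\lesssim n^{-1/4}b.
\label{eq:level2}
\end{equation}
Since $G$ is independent of $\Xi$, the distance $\TV(F*A,F)$ is bounded by
\eqref{eq:level1}.

It remains to bound $\beta$ in Lemma~\ref{lem:transfer}. We have
$\|A_{y+k/n}-A_y\|_1\le Cb|k|/n$. In the definition of $E_y$, first replace $F$
by $F^0$ using \eqref{eq:sizes}. Then apply \eqref{eq:linear}, and remove the
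restriction $|k|\le r$ using \eqref{eq:sizes} again. This gives
\[
\|nE_y-M_y\|_1\lesssim n^{-1/4}b+e_Q.
\]
The filter $N_y=n(F'_y-F_y*A_y)$ has symbol $H_Qe^{\Xi_y}\widehat A_y$, which
equals $\widehat M_y$ at $y=y_Q$. The H\"older bounds therefore give
$\|N_y-M_y\|_1\lesssim bK^{-1/4}$. Also $\|N_y-N_y^r\|_1\lesssim b/n^2$. Finally,
$\|A_y-\delta\|_\varpi\lesssim b$, so $\|R_y\|_1\lesssim b/n^2$ by
\eqref{eq:trunc}. Altogether,
\[
\bigl\|E_y+R_y-N_y^r/n\bigr\|_1\lesssim\frac{bK^{-1/4}+e_Q}n.
\]
Each cell contains $O(n^2/K^2)$ points of $W/n$. By \eqref{eq:linear}, we may take
$\beta\lesssim bK^{-1/6}\lesssim bn^{-1/12}$. Lemma~\ref{lem:transfer},
\eqref{eq:level1} and \eqref{eq:level2} now yield
\[
\TV\bigl(Y(T_vx),Y(x)\bigr)\le\TV(u+v,u)+\frac b{2\rho}+(wU)^Cn^{-1/24}\,b.
\]
For large $C_0$ this is \eqref{eq:sound}. For the last assertion, let the
components of $u$ be independent copies of $C\rho\,\xi^0$.
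Lemma~\ref{lem:field} then gives $\TV(u+v,u)\le\|v\|/\rho$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\theta=1/(2w)$ and $\xt^{\,a}_p=(1+a\cos\theta p_1)/2$ for $0\le a\le1$.
Then $(P_w\xt^{\,a})(z)=(1+a\cos\theta z_1)/2$ for real $z$. A half-pixel
translation followed by its opposite multiplies $a$ by $\cos^2(\theta/2)$ and
moves the output law by at most $1/\rho$. After $s=\lceil\rho\rceil-1\ge5$ such
pairs, the amplitude $1$ has become $a'\le e^{-s\theta^2/4}$. Since $s/\rho<1$,
the output laws for the amplitudes $1$ and $a'$ are not mutually singular.

For amplitude $a'$, we have $\max_pY_p\le(1+a')/2+\eta$ almost surely. For
amplitude $1$, the positions $p_1+u_1(p/n)$ along a row of $W$ increase in steps
between $1/2$ and $3/2$, and they cover a full period. One of them is within
$3/4$ of a crest. So $\max_pY_p\ge(1+\cos(3\theta/4))/2-\eta$ almost surely.
These two bounds must be compatible, whence
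\[
4\eta\ge1-e^{-s\theta^2/4}-\tfrac9{32}\theta^2
\ge\min\bigl(\tfrac12,\tfrac18s\theta^2\bigr)-\tfrac9{32}\theta^2
\ge c\min(1,\rho/w^2).\qedhere
\]
\end{proof}

Thus, for fixed small $\eta$ and large $n$, the best blur width lies between
$c\sqrt{\rho/\eta}$ and $C\sqrt{\rho\log\rho/\eta}$. It is much smaller than the
certified displacement when $\rho$ is large, and it does not grow with the
resolution.

\section{A ridge obstruction for volumes}
\label{sec:volume}

The loss of decay in \eqref{eq:decay} at $d=3$ reflects an obstruction that no
construction avoids.

\begin{theorem}[No resolution-free smoother in dimension three]
\label{thm:volume}
There are absolute constants $\eta_0,n_0,c>0$ with the following property. Let
$d=3$, $n\ge n_0$ and $\eta\le\eta_0$. If a smoother has distortion $\eta$ and
satisfies \eqref{eq:modulus} for all affine fields parallel to $e_1$, then
\[
L\ge\frac{c\log n}\eta.
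\]
\end{theorem}

The first step turns robustness to individual transformations into robustness to
signed sums of ridges. Consider the affine functions $\ell(y)=a\cdot y-b$ with
$a$ in the unit sphere $\mathbb S^2$ and $|b|\le8$. For $f:[0,1]^3\to\R$, let
$\|f\|_{\mathcal R}$ be the infimum of the total variation norms of signed
measures $\mu$ with $f=\int|\ell|\,d\mu(\ell)$. Write
$\Delta\xt_p=\xt_{p+e_1}-2\xt_p+\xt_{p-e_1}$.

\begin{lemma}[Motion along signed ridge sums]
\label{lem:motion}
Let $Y$ be as in Theorem~\ref{thm:volume}. Let $s\mapsto x(s)\in(0,1)^\Omega$ be
a $C^1$ path, with extensions $\xt(s)$. Suppose that, for all $p\in\Omega$,
\[
\Delta\xt_p(s)\ne0,\qquad\dot x_p(s)=f_s(p/n)\,\Delta\xt_p(s),\qquad
\|f_s\|_{\mathcal R}<\kappa.
\]
Then $\TV(Y(x(s)),Y(x(s')))\le20L\kappa|s-s'|$.
\end{lemma}

\begin{proof}
Fix $s$, and freeze the values outside $\Omega$ at those of $\xt(s)$. For small
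$t\ge0$, put $S_\ell(t)=T_{-t\ell e_1}T_{t\ell e_1}$. This map is affine in the
image and polynomial in $t$. The odd first-order terms cancel and the ridge terms
of \cite{bounja2026} add:
\[
(S_\ell(t)x)_p=x_p+t\,|\ell(p/n)|\,\Delta\xt_p+O(t^2).
\]
For small $t<0$, put $S_\ell(t)=S_\ell(-t)^{-1}$. The one-sided derivatives agree
at $t=0$, so $S_\ell$ is $C^1$. Since $\|\ell e_1\|\le10$ and $\TV$ is symmetric,
$S_\ell(t)$ moves the output law by at most $20L|t|$, for small $|t|$ and images
near $x(s)$.

On the finite grid we may write $f_s=\sum_{i=1}^N\mu_i|\ell_i|$ with
$\sum|\mu_i|\le\kappa$, by Carath\'eodory's theorem. The functions $|\ell|$ span
all functions on the grid: choose $a$ to separate the grid points and take second
differences in $b$. Adding terms with $\mu_i=0$, we may thus assume that the
$|\ell_i|$ span. The $C^1$ map
\[
\Psi(t_1,\dots,t_N)=S_{\ell_1}(t_1)\cdots S_{\ell_N}(t_N)\,x(s)
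\]
then has a surjective differential at $0$, which sends $\mu$ to $\dot x(s)$. By
the implicit function theorem,
$x(s+\varepsilon)=\Psi(\varepsilon\mu+o(\varepsilon))$. Hence
\[
\limsup_{\varepsilon\to0}\,|\varepsilon|^{-1}
\TV\bigl(Y(x(s+\varepsilon)),Y(x(s))\bigr)\le20L\kappa.
\]
This holds at every $s$. Compactness and the triangle inequality finish the proof.
\end{proof}

We also use the bound
\begin{equation}
\|f\|_{\mathcal R}\le C\|f\|_{C^6([0,1]^3)},
\label{eq:barron}
\end{equation}
which follows from the method of \cite{barron1993}. On $[-2,2]$, a $C^2$ function
$g$ equals $\frac12\int_{-2}^2|t-b|\,g''(b)\,db$ plus a combination of $|t-2|$
and $|t+2|$. This gives
$\|\cos(\omega\cdot y+\alpha)\|_{\mathcal R}\le C(1+|\omega|)^2$. A compactly
supported $C^6$ extension of $f$ has Fourier transform bounded by
$C\|f\|_{C^6}(1+|\omega|)^{-6}$. Fourier inversion on $\R^3$ now gives
\eqref{eq:barron}.

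\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Let $D=\lfloor n^{1/30}\rfloor$. Let $X$ be the space of polynomials of degree at
most $2D+2$, with the supremum norm on $[0,1]^3$. Markov's inequality states that
$\|\partial_iz\|_\infty\le CD^2\|z\|_\infty$ on $X$.

\resultlead{Step 1: a family of striped volumes}
Let $\psi$ be the probability density proportional to $(1-t^2/25)^D$ on $[-5,5]$,
and let $q(s)=\int|s-t|\,\psi(t)\,dt$. On $[-5,5]$, $q$ is an even polynomial of
degree $2D+2$ with $q''=2\psi$. Therefore
\begin{equation}
q'(t)\ge c\qquad\text{for }D^{-1/2}\le t\le1.
\label{eq:slope}
\end{equation}
Let $\mathcal H\subset X$ consist of the polynomials $h_{a,b}(y)=q(a\cdot y-b)$
with $a\in\mathbb S^2$ and $|b|\le3$. They satisfy $\|h\|_{\mathcal R}\le1$ and
$\|h\|_\infty\le10$.

For $z\in X$ with $\|z\|_\infty\le2$, put $z_\pm(y)=z(y\pm e_1/n)-z(y)$. Taylor's
formula and Markov's inequality give $\|z_\pm\|_{C^6}\le CD^{14}/n$. On $\Omega$
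and on the two layers adjacent to it in direction $e_1$, define
\[
\xt^{\,z}_p=\frac12+\frac{(-1)^{p_1}}{20}\,e^{z(p/n)}\in(0,1).
\]
When $z$ moves in a direction $h\in\mathcal H$, the velocity of $x^z$ is
$f(p/n)\Delta\xt^{\,z}_p$, where
\[
f=-\frac h{2+e^{z_+}+e^{z_-}},\qquad
\Bigl\|f+\frac h4\Bigr\|_{C^6}\le\frac{CD^{26}}n.
\]
By \eqref{eq:barron}, $\|f\|_{\mathcal R}<1$ for large $n$.
Lemma~\ref{lem:motion} gives
\begin{equation}
\TV\bigl(Y(x^{z+th}),Y(x^z)\bigr)\le20L|t|
\qquad(\|z\|_\infty\le1,\ h\in\mathcal H,\ |t|\le\tfrac1{10}).
\label{eq:stripes}
\end{equation}

\resultlead{Step 2: reduction to additive noise}
For a random element $\xi$ of $X$, define
\[
\mathcal L(\xi)=\sup_{h\in\mathcal H,\ t\ne0}\frac{\TV(\xi+th,\xi)}{|t|},\qquad
\lambda=\inf\bigl\{\mathcal L(\xi):\|\xi\|_\infty\le1\text{ a.s.}\bigr\}.
\]
By the triangle inequality, small $t$ suffice in the supremum. A smooth compactly
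supported density on $X$ shows that $\lambda<\infty$. Step~3 will show that
$\lambda>0$. Choose $\xi$ with $\|\xi\|_\infty\le1$ and
$\mathcal L(\xi)\le2\lambda$.

Given an array $y\in\R^W$, let $\widehat z(y)$ be a measurable minimizer of
$\max_W|y-x^z|$ over $\|z\|_\infty\le1$. Put $\xi'=\widehat z(Y(x^\xi))-\xi$. The
distortion bound gives $\max_W|x^{\widehat z}-x^\xi|\le2\eta$, so $|\xi'|\le C\eta$
on $W/n$. Every point of the cube is within $Cn^{-1/2}$ of $W/n$. By Markov's
inequality,
$\|\xi'\|_\infty\le C\eta+CD^2n^{-1/2}\|\xi'\|_\infty$. For large $n$, therefore,
$\|\xi'\|_\infty\le C_2\eta$ with an absolute constant $C_2$.

Now $\xi'+th=\widehat z(Y(x^\xi))-(\xi-th)$. By \eqref{eq:stripes}, applied
conditionally on $\xi$, its law is within $20L|t|$ of the law of
\[
\widehat z(Y(x^{\xi-th}))-(\xi-th).
\]
This variable is obtained from $\xi-th$ by the same Markov kernel that produces
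$\xi'$ from $\xi$. Its law is thus within $2\lambda|t|$ of the law of $\xi'$.
Hence $\mathcal L(\xi')\le20L+2\lambda$, and
\[
\lambda\le\mathcal L\bigl(\xi'/(C_2\eta)\bigr)\le C_2\eta\,(20L+2\lambda).
\]
With $\eta_0\le1/(4C_2)$, we obtain $L\ge c\lambda/\eta$.

\resultlead{Step 3: the lower bound for additive noise}
Let $\|\xi\|_\infty\le1$ and $\mathcal L=\mathcal L(\xi)<\infty$. Since $\xi$ is
bounded, $\mathcal L>0$. Applying \eqref{eq:cheb} to the shift
$h/(3\mathcal L)$ shows that every linear functional $\vartheta$ on $X$ satisfies
\begin{equation}
|\vartheta(h)|\le12\,\mathcal L\,\bigl(\E\,\vartheta(\xi)^2\bigr)^{1/2},\qquad
h\in\mathcal H.
\label{eq:cov}
\end{equation}
Fix $\varphi\in C_c^\infty((0,1)^3)$ with $\int\varphi=1$. Let $G(t)=1/t$ for
$D^{-1/2}\le|t|\le1$, and $G(t)=0$ otherwise. The Fourier transform of $G$ is
bounded by an absolute constant, because the sine integral is bounded. Define
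\[
\vartheta_{a,b}(f)=\int G(a\cdot y-b)\;a\cdot\nabla(\varphi f)(y)\,dy,
\]
which vanishes for $|b|>3$. Substitute $t=a\cdot y-b$ and use
$\int\nabla\varphi=0$ and \eqref{eq:slope}. For every $a$,
\begin{equation}
\int_{-3}^3\vartheta_{a,b}(h_{a,b})\,db=\int G(t)\,q'(t)\,dt\ge c\log D.
\label{eq:signal}
\end{equation}
On the other hand, apply Plancherel's theorem in $b$, and then polar coordinates
in $\R^3$. For $\|f\|_\infty\le1$,
\begin{equation}
\int_{\mathbb S^2}\!\int_\R\vartheta_{a,b}(f)^2\,db\,da
=C\int_{\mathbb S^2}\!\int_\R|\widehat G(\tau)|^2\,\tau^2\,
|\widehat{\varphi f}(\tau a)|^2\,d\tau\,da
\le C\|\varphi f\|_2^2\le C.
\label{eq:radon}
\end{equation}
Integrate \eqref{eq:cov} over $\mathbb S^2\times[-3,3]$, with
$\vartheta=\vartheta_{a,b}$ and $h=h_{a,b}$. The Cauchy--Schwarz inequality,
\eqref{eq:signal} and \eqref{eq:radon} give $c\log D\le C\mathcal L$. Thus
$\lambda\ge c\log n$, and Step~2 completes the proof.
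\end{proof}

The dimension is decisive in \eqref{eq:radon}. Detecting a kink costs one
derivative and hence a factor $\tau^2$. This is exactly the polar Jacobian of
$\R^3$. In the plane the Jacobian is only $|\tau|$, and
Theorem~\ref{thm:main} shows that no obstruction exists.

\section{Discussion}

\resultlead{Ridges as a target for smoothing}
The ridges of \cite{bounja2026} prevent the joint response from being assembled
coordinate by coordinate. They do not prevent certification of images. As
functions of position, the logarithmic filter coefficients of all small smooth
deformations lie in a single ball of $\mathcal A$, and one bounded random filter
absorbs that ball. Coupling more transformations therefore costs nothing beyond
the norm of the combined field.

\resultlead{The cost of interpolation}
At subpixel scale in the plane, interpolation costs only a constant factor
relative to the elementary bound \eqref{eq:trivial}. At a radius of $\rho$
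pixels, it costs the detail below about $\sqrt\rho$ pixels. In volumes, it forces
a loss that grows with the resolution.

\resultlead{Scope}
The certificates concern the smoothed classifier, whose accuracy depends on the
base network. We have not optimized the constants and report no experiments, so
we claim no numerical advantage at current benchmark resolutions.
Theorem~\ref{thm:sqrt}(a) requires $n$ to exceed a fixed power of the other
parameters, and it does not cover rotation by a fixed angle as $n\to\infty$.
Rounding of pixel values is covered only through its Euclidean norm. The lower
bounds concern almost sure pixelwise fidelity and certificates of the linear form
\eqref{eq:modulus}, required for every extension. The factor $\sqrt{\log\rho}$ in
the square-root law and the exact growth of the best modulus for volumes remain
open.

\end{document}
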